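\documentclass[a4paper,10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem*{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{ass}[lem]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{remark}[lem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\En}{\mathcal E}
\newcommand{\D}{\mathscr D}
\newcommand{\Ce}{\mathscr S}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\tl}{\theta_{\mathrm{loc}}}
\newcommand{\tor}{\theta_{\mathrm{ord}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{\large Optimal ranges of eigenvector localization\\
in the heavy-tailed random conductance model}
\author{Claude}
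\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Dirichlet eigenvectors of the i.i.d.\ random conductance Laplacian
in a box of $N$ sites of $\Z^d$, $d\ge2$. The distribution function of the
conductances varies regularly at zero with index $\gamma<1/4$ and satisfies
Flegel's regularity condition. Flegel proved that, for fixed $k$, the $k$th
eigenvector concentrates at the site with the $k$th smallest speed measure.
We show that almost surely this holds for all $k\le N^{\tor-\eps}$ at once.
Moreover, with probability tending to one, every eigenvector with
$k\le N^{\tl-\eps}$ concentrates at some site. Both exponents are explicit and
both are optimal. For $\gamma>0$ we exhibit the obstruction at $\tl$: an
eigenvector shared by two sites if $\gamma\le d/(8d-4)$, and an extended
eigenvector if $\gamma\ge d/(8d-4)$.
\end{abstract}

\section{Introduction}

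Let the edges of $\Z^d$, $d\ge2$, carry positive i.i.d.\ conductances
$w_{xy}=w_{yx}$, and let
\[
 (\mathcal L^wf)(x)=\sum_{y\sim x}w_{xy}\bigl(f(y)-f(x)\bigr).
\]
We study the eigenvalues $\lambda_k$ and eigenvectors $\psi_k$ of
$-\mathcal L^w$ in the box $B_n=[-n,n]^d\cap\Z^d$ with zero boundary values.
We write $N=|B_n|$ and suppose that $\Pr[w\le a]=a^{\gamma+o(1)}$ as $a\to0$.

For $\gamma>1/4$ and $\E w<\infty$, the bottom of the spectrum homogenizes
\cite{FHS}. For $\gamma<1/4$ and under regularity assumptions, Flegel proved
that $\psi_1$ concentrates at the minimizer of $\pi_z=\sum_{x\sim z}w_{xz}$
\cite{F1}. In \cite{F2} she showed that, for every fixed $k$, the vector
$\psi_k$ concentrates at the site of the $k$th smallest value of $\pi$, and that
$\lambda_k$ is asymptotic to this value. This is the closest earlier result that
we know of.

Under the same assumptions we determine, on the scale of powers of $N$, for how
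many eigenvectors this description holds simultaneously. Its three assertions
have their own ranges. All eigenvectors sit at the \emph{predicted} sites up to
an index $N^{\tor}$. They all sit at \emph{single} sites up to an index
$N^{\tl}$, which can be larger when $d\ge3$. If $\gamma>0$, the
\emph{eigenvalue} asymptotics persist up to $N^{1-\eps}$. We prove that neither
$\tor$ nor $\tl$ can be increased. In particular, for
$d/(8d-4)\le\gamma<1/4$ an extended eigenvector occurs among the first
$N^{1-4\gamma+\eps}$, although the first $N^{1-4\gamma-\eps}$ are all localized.

The value $d/(8d-4)$ is known from heat kernel bounds for the constant-speed
walk, where it also comes from traps made of two sites
\cite[Theorem 1.8, Remark 1.10]{BKM}. For the relation between extreme
eigenvalues and extreme potential values in the Anderson model, see
\cite{Ast,BK}. Localization of growing numbers of eigenvectors of random graphs
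is proved in \cite{ADK,BdK}.

Our proof does not use induction over $k$. We first enclose the Green matrix
between two diagonal matrices. The comparison along percolation paths behind
this step goes back to \cite{FM,BKM,F1}. To reach $\tl$ we have to exclude
resonances between distant traps. For this we remove each trap by a rank-one
perturbation, and combine Moser iteration (see \cite{ADS} for its use in this
model) with the fractional moment method of Aizenman and Molchanov \cite{AM} and
spectral averaging \cite{SW}.

\subsection*{Model and main objects}

Let $F(a)=\Pr[w\le a]$. Distances are taken in the maximum norm, and $B_r(x)$ is
the box of radius $r$ around $x$. Functions in $\ell^2(B_n)$ are extended by
zero, and $\|\cdot\|$ is the $\ell^2$-norm or the operator norm. We write $H$ for
$-\mathcal L^w$ on $\ell^2(B_n)$, and
\[
 G=H^{-1},\qquad \En(f,g)=\ip f{Hg},\qquad
 \En(f)=\En(f,f)=\sum_{\{x,y\}}w_{xy}(f(x)-f(y))^2 .
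\]
Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $H$ and
$\psi_1,\dots,\psi_N$ any corresponding orthonormal basis.

\begin{defn}
We denote the order statistics of $(\pi_z)_{z\in B_n}$ by
$\pi_{1,B_n}\le\dots\le\pi_{N,B_n}$, and the site at which $\pi_{k,B_n}$ is
attained by $z_{(k,n)}$.
\end{defn}

Throughout, $n$ is large and $c,C$ are positive constants that may change from
line to line. A sequence is \emph{negligible} if it is $O(n^{-c})$ for some
$c>0$. An event holds \emph{w.h.p.}\ if its complement has negligible
probability. We write $X\lesssim Y$ for $X\le(\log n)^CY$. Inequalities between
symmetric matrices are meant in the sense of quadratic forms.

\section{Main result}

\begin{ass}\label{ass}
The function $F$ is continuous and regularly varying at zero with index
$\gamma\in[0,1/4)$. For some $a^*>0$ we have $F(ab)\ge bF(a)$ whenever
$a\le a^*$ and $0\le b\le1$.
\end{ass}

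This is the assumption of \cite{F2}, without the extra condition imposed there
when $\gamma=0$. Set
\[
 \tl=\min\Bigl\{1-4\gamma,\ \frac{d-1}{2d-1}\Bigr\},\qquad
 \tor=\min\Bigl\{\tl,\ \frac1{1+4d\gamma},\
       \frac1{2+2d\gamma+\frac1{2d-1}}\Bigr\}.
\]
The two terms in $\tl$ coincide at $\gamma_*=d/(8d-4)$.

\begin{thm}
Let $d\ge2$, let Assumption \ref{ass} hold, and let $0<\eps<\tor$. There is
$\delta>0$ such that the following statements are true.
\begin{enumerate}
\item[(i)] Almost surely, for all large $n$ and all $k\le N^{\tor-\eps}$,
\[
 1-n^{-\delta}\le\frac{\lambda_k}{\pi_{k,B_n}}\le1
 \qquad\text{and}\qquad \psi_k(z_{(k,n)})^2\ge1-n^{-\delta}.
\]
\item[(ii)] With probability tending to one, for every $k\le N^{\tl-\eps}$ there
is a site $x_k$ with $\psi_k(x_k)^2\ge1-n^{-\delta}$ and
$|\lambda_k/\pi_{x_k}-1|\le n^{-\delta}$.
\item[(iii)] Both exponents are optimal. With probability tending to one:
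\begin{enumerate}
\item[(a)] if $\tor<\tl$, some $k\le N^{\tor+\eps}$ satisfies
$\psi_k(z_{(k+1,n)})^2\ge1-n^{-\delta}$;
\item[(b)] some $k\le N^{\tl+\eps}$ satisfies $\|\psi_k\|_\infty^2\le\frac12+\eps$;
\item[(c)] if $0<\gamma\le\gamma_*$, there are $k\le N^{\tl+\eps}$ and $x\sim y$
such that, for a suitable sign,
$\|\psi_k\pm(\delta_x+\delta_y)/\sqrt2\|\le n^{-\delta}$;
\item[(d)] if $\gamma\ge\gamma_*$, there are $k\le N^{\tl+\eps}$ and a vector
$\phi$ with $\|\psi_k-\phi\|\le n^{-\delta}$ and
$\|\phi\|_\infty\le N^{-1/2+\eps}$.
\end{enumerate}
\item[(iv)] If $\gamma>0$, then almost surely
$\max_{k\le N^{1-\eps}}|\lambda_k/\pi_{k,B_n}-1|\to0$.
\end{enumerate}
\end{thm}

Parts (i)--(iii) are proved in Section \ref{sec:proof} and part (iv) in Section
\ref{sec:ev}. We do not track the value of $\delta$. Part (iii) concerns the
first exceptions, and makes no claim about typical eigenvectors of higher index.

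\begin{remark}\label{rem:exp}
We have $\tor=\tl$ if $\gamma=0$. The same holds if $d=2$, because $1+8\gamma<3$
and $\frac73+4\gamma\le\max\{3,(1-4\gamma)^{-1}\}$. For $d=3$ and $\gamma=1/10$,
however, $\tor=5/14$ and $\tl=2/5$.
\end{remark}

\begin{remark}\label{rem:F}
Assumption \ref{ass} gives $F(v)-F(u)\le F(v)(v-u)/v$ for $u<v\le a^*$. Hence $F$
has a density on $(0,a^*)$, and
\begin{equation}\label{eq:dens}
 F'(u)\le F(u)/u .
\end{equation}
By Potter's bounds \cite[Theorem 1.5.6]{BGT}, $F(a)=a^{\gamma+o(1)}$, and
$F(n^bs)=n^{b\gamma+o(1)}F(s)$ if $s$ and $n^bs$ tend to zero.
\end{remark}

\section{Auxiliary spectral problems}

\subsection{Comparison with the lattice Laplacian}

Fix a small $\xi<\min\{1,a^*\}$ and put $L=\lceil(\log n)^2\rceil$. Let $\D$ be
the infinite cluster of the edges with $w\ge\xi$. The connected components of
$\Z^d\setminus\D$ are called \emph{holes}.

\begin{lem}\label{lem:geo}
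If $\xi$ is small enough, the following holds w.h.p. Every hole, and every
cluster of edges with $w>1/\xi$, has diameter less than $L$ if it meets $B_{4n}$.
Any $x,y\in\D\cap B_{3n}$ with $|x-y|\le3L$ are joined by a path of at most $CL$
edges with $w\ge\xi$.
\end{lem}

\begin{proof}
For small $\xi$, the diameter of the hole at a given site has an exponential tail
\cite[Proposition 2.3]{BP}. Counting paths gives the same for the clusters with
$w>1/\xi$. By \cite[Theorem 1.1]{AP}, the probability that $x,x'$ are connected
in supercritical percolation, but not by a path of length at most $C|x-x'|$,
decays exponentially in $|x-x'|$. Take a union bound over the pairs in $B_{4n}$
at distance at least $L$. Now join both $x$ and $y$ to a site of $\D$ on the
segment $x+[5L,6L]e_1$.
\end{proof}

All deterministic estimates below are made on this event. For $x\notin\D$ choose a
self-avoiding path from $x$ to $\D$, stopped on arrival, whose smallest
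conductance is maximal. Call this conductance $\rho(x)$ and the endpoint
$\bar x$. For $x\in\D$ put $\rho(x)=\xi$ and $\bar x=x$. Let
$\bar f(x)=f(\bar x)$.

Let $\bar\En$ be the energy for unit conductances, and $\bar G$ the corresponding
Dirichlet Green matrix of $B_{2n}$, restricted to $B_n$. We use the classical
bounds
\begin{equation}\label{eq:free}
\begin{gathered}
 \|\bar G\|\le Cn^2,\qquad 0\le\bar G(x,y)\lesssim(1+|x-y|)^{2-d},\\
 \#\{\text{eigenvalues of $\bar G$ that are}\ge1/u\}\le CNu^{d/2}.
\end{gathered}
\end{equation}

\begin{lem}\label{lem:comp}
For $f\in\ell^2(B_n)$ we have
$\bar\En(\bar f)+\sum_{x\in B_n}\rho(x)(f(x)-\bar f(x))^2\lesssim\En(f)$.
Consequently,
\[
 G\lesssim\bar G+\diag(1/\rho)\qquad\text{and}\qquad f(x)^2\lesssim\En(f)/\rho(x).
\]
\end{lem}

\begin{proof}
Apply Cauchy--Schwarz along the path from $x$ to $\bar x$ and, for $x\sim y$,
along the path from $\bar x$ to $\bar y$ given by Lemma \ref{lem:geo}. These
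paths stay in $B_{CL}(x)$. So each has at most $CL^d$ edges, and each edge is
used at most $CL^d$ times. This proves the first claim. Since $\bar f$ is
supported in $B_{2n}$, writing $f=\bar f+(f-\bar f)$ gives
$\ip hf^2\lesssim\ip h{(\bar G+\diag(1/\rho))h}\,\En(f)$ for $h\in\ell^2(B_n)$.
Take $f=Gh$, respectively $h=\delta_x$.
\end{proof}

\begin{defn}
Let $a<\xi$. An edge is \emph{$a$-weak} if its conductance is at most $a$. An
\emph{$a$-cell} is a site, or a pair of neighbors, all of whose boundary edges
are $a$-weak. A one-site cell is an \emph{$a$-trap}. The level $a$ is
\emph{sparse} if each box $B_{10L}(x)$, $x\in B_{2n}$, contains at most $4d-2$
$a$-weak edges. Finally, $m_z$ is the minimum of $\xi$ and the $(2d-1)$th
smallest conductance among the edges of $B_{2L}(z)$ not incident to $z$.
\end{defn}

For fixed $j$, a given box of radius $10L$ contains $j$ or more $a$-weak edges
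with probability $\lesssim F(a)^j$. Sites of equal parity have no edge in common,
so Chernoff's bound applies to counts of traps, and of sites with $\pi_z\le a$.

\begin{lem}\label{lem:cell}
Let $a<\xi$ and $x\in B_{2n}$.
\begin{enumerate}
\item[(a)] If $\rho(x)\le a$, then $x$ is an $a$-trap or $B_{2L}(x)$ contains at
least $4d-2$ $a$-weak edges.
\item[(b)] If $a$ is sparse, then $\rho(x)>a$ unless $x$ lies in an $a$-cell.
Moreover, the $a$-cells meeting $B_{2n}$ have mutual distances greater than $5L$,
and their inner edges are not $a$-weak.
\item[(c)] If $x\sim z$, then $\rho(x)\ge m_z$.
\end{enumerate}
\end{lem}

\begin{proof}
If $\rho(x)\le a$, the cluster of $x$ for the edges with $w>a$ lies in a hole,
and its boundary edges are $a$-weak. Each lattice line meeting the cluster
contains two of these edges. Hence there are $4d-2$ of them if the cluster has
two sites, and at least $6d-4>4d-2$ if it has more. Also, two distinct cells
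together have at least $4d-1$ boundary edges. This gives (a) and (b).

For (c), consider the $2d-1$ straight paths of length $L$ from $x$ that avoid
$z$. They are edge-disjoint and all meet $\D$. At most $2d-2$ of them contain a
conductance below $m_z$.
\end{proof}

\begin{lem}\label{lem:prob}
For $a<\xi$ and $u,h>0$,
\begin{gather}
 \Pr\bigl[y\text{ is an $a$-trap},\ |1-u/\pi_y|\le h\bigr]\le ChF(a)^{2d},
 \label{eq:anti}\\
 \Pr[m_z\le a]\lesssim F(a)^{2d-1},\qquad
 \E\min\{1,a/m_z\}\le n^{o(1)}\bigl(a+F(a)^{2d-1}+N^{-1}\bigr).\label{eq:m}
\end{gather}
\end{lem}

\begin{proof}
In \eqref{eq:anti} we may assume $h\le1/2$. Then $\pi_y$ lies in an interval of
length $3hu$, and the largest conductance at $y$ lies in $[u/(3d),a]$. There its
density is at most $3dF(a)/u$, by \eqref{eq:dens}. Integrate this conductance
first. The others contribute $F(a)^{2d-1}$.

The first bound in \eqref{eq:m} is a union bound. For the second, use
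\[
 \min\{1,a/m_z\}\le\frac{2a}\xi+\frac2N+
 \sum_{j\ge0:\ 2^j\le N,\ 2^ja<\xi}2^{1-j}\one\{m_z\le2^ja\}.
\]
If $(2d-1)\gamma\le1$, Potter's bounds give
$2^{-j}F(2^ja)^{2d-1}\le n^{o(1)}F(a)^{2d-1}$. Otherwise the left side is at most
$Ca$.
\end{proof}

\subsection{A diagonal comparison problem}

Let $T\subset B_n$ contain no pair of neighbors. Let $D$ be diagonal, with
$D_z=1/\pi_z$ on $T$ and $D_x=0$ elsewhere. Since $DHD=D$, we have the identity
\begin{equation}\label{eq:DV}
 G=D+V,\qquad V=P^{\mathsf T}GP\ge0,\qquad P=1-HD.
\end{equation}
Here $P\delta_x=\delta_x$ for $x\notin T$, and
$P\delta_z=\pi_z^{-1}\sum_{x\sim z,\,x\in B_n}w_{xz}\delta_x$ for $z\in T$. In
particular $\|P\|\le C$, and every $Pf$ vanishes on $T$.

Given $\kappa\in(0,1)$, we choose $K$, $p$ and a level $s$ by
\begin{equation}\label{eq:level}
 K=N^\kappa,\qquad p=F(s)^{2d}=K/N .
\end{equation}
If $\gamma>0$, then $s=n^{-(1-\kappa)/(2\gamma)+o(1)}$. If $\gamma=0$, then $s$
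decays faster than any power of $n$. By Remark \ref{rem:F}, each quantity in the
first row of
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c}
 n^2s & NF(s)^{4d-2} & K^2s & KF(Ks)^{2d-1}\\ \hline
 1-4\gamma & \frac{d-1}{2d-1} & (1+4d\gamma)^{-1} &
 \bigl(2+2d\gamma+\frac1{2d-1}\bigr)^{-1}
\end{array}
\end{equation}
is negligible if $\kappa$ is less than the number below it. Its reciprocal is
negligible if $\kappa$ is greater. In the last column we suppose that $Ks\to0$.

\begin{lem}\label{lem:sand}
Let $\kappa<\tl$ and let $T$ be the set of $s$-traps in $B_n$. W.h.p.\ the sites
of $T$ have mutual distances greater than $5L$, and $0\le V\le\Lambda$. Here
$\Lambda$ is diagonal and, with $\ell=(\log n)^C$,
\[
 \Lambda_z=\ell\,(1/m_z+n^2p)\quad(z\in T),\qquad
 \Lambda_x=\ell/s\quad(x\notin T).
\]
\end{lem}

\begin{proof}
By \eqref{eq:table}, w.h.p.\ each box $B_{10L}(x)$, $x\in B_{2n}$, has fewer than
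$4d-2$ $s$-weak edges. Lemma \ref{lem:cell} then gives the separation, and
$\rho>s$ on $B_n\setminus T$. Thus $\ip h{Vh}\lesssim(n^2+1/s)\|h\|^2\lesssim\|h\|^2/s$
if $h$ vanishes on $T$.

By Chernoff's bound, w.h.p.\ $|T\cap B_r(x)|\lesssim1+pr^d$ for all $x\in B_n$
and $r\le2n$. Summing over dyadic $r$ gives
$\sum_{y\in T}(1+|z-y|)^{2-d}\lesssim1+n^2p$. For $h$ supported on $T$, Lemmas
\ref{lem:comp} and \ref{lem:cell}(c) and the Schur test therefore give
$\ip h{Vh}\lesssim\sum_zh(z)^2(1/m_z+n^2p)$. Finally, since $V\ge0$, we have
$V\le2(\one_TV\one_T+\one_{T^c}V\one_{T^c})$.
\end{proof}

\begin{lem}\label{lem:vec}
Suppose that $0\le V\le\Lambda$, $G\psi=\mu\psi$ and $\|\psi\|=1$. Let
$z\in B_n$ and $M>1$. If
$(\mu-D_x)^2\ge M^2\Lambda_x\max\{\Lambda_x,\Lambda_z\}$ for all $x\ne z$, then
$\psi(z)^2\ge1-M^{-2}$.
\end{lem}

\begin{proof}
We have $(\mu-D)\psi=V\psi$ and $\|\Lambda^{-1/2}V\Lambda^{-1/2}\|\le1$. Hence
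\[
 \sum_x\Bigl(\frac{(\mu-D_x)^2}{\Lambda_x}-\Lambda_x\Bigr)\psi(x)^2\le0 .
\]
The bracket is at least $(M^2-1)\Lambda_z$ for $x\ne z$, and at least
$-\Lambda_z$ for $x=z$.
\end{proof}

\subsection{An operator without traps}\label{sec:H0}

In this subsection and the next, $\gamma>0$. Put
\[
 \tau_*=\max\Bigl\{2,\frac d{(4d-2)\gamma}\Bigr\},\qquad
 \theta=\tl=1-2\gamma\tau_*,\qquad \theta'=\frac\theta2+\frac14 ,
\]
so that $\theta<\theta'<1/2$. Fix a small $\eta>0$ and $\tau\ge\tau_*-\eta$. In
place of \eqref{eq:level}, set
\[
 t=n^{-\tau},\qquad I=[n^{-\eta}t,n^\eta t],\qquad s=n^{3\eta}t,\qquad
 s'=n^{\gamma/(4d)}s .
\]
The letter $A$ denotes a factor $n^{C\eta}$ that may change from line to line.
The constants in the displayed exponents do not depend on $\eta$. We take $\eta$
so small that each of the finitely many products $An^{-c}$ below is at most
$n^{-c/2}$.

Let $\Ce$ be the set of $s$-cells contained in $B_n$. We have
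$NF(s)^{2d}\le AN^\theta$, $NF(s)^{4d-2}\le A$ and
$NF(s')^{4d-1}\le An^{-\gamma}$. First moment bounds therefore show that w.h.p.\
the level $s'$ is sparse, no $s$-cell meets both $B_n$ and its complement, and
\begin{equation}\label{eq:count}
 |\Ce|\le AN^\theta,\qquad
 \sum_{S\ne S'\in\Ce}\dist(S,S')^{-d}\le AN^{2\theta-1}.
\end{equation}
In the last sum only pairs at distance greater than $5L$ occur, and their
expected contribution is at most $CNF(s)^{4d}\log n$. We work on this event.

For $S\in\Ce$ let $\chi_S=|S|^{-1/2}\one_S$ and $\pi_S=\En(\chi_S)$. Let
$v_S>v_S'$ be the two largest conductances on the boundary of $S$. Let
$e_S=\{x,x'\}$, with $x\in S$, be the edge carrying $v_S$, and put
$b_S=\one_{B_n}(\delta_x-\delta_{x'})$.

\begin{defn}
Let $H_0$, $\En_0$, $\pi_S^0$ be the objects obtained by raising the conductance
of every $e_S$ to $2s$. With $u_S=2s-v_S\in[s,2s]$ we have
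\[
 H=H_0-\sum_{S\in\Ce}u_Sb_Sb_S^{\mathsf T},\qquad
 \pi_S^0=\pi_S+u_S/|S|\in[s,Cs].
\]
Let $\mu_1\le\mu_2\le\dots$ and $\phi_1,\phi_2,\dots$ be the eigenvalues and
orthonormal eigenvectors of $H_0$, and let $i_0=\#\{i:\mu_i\le4n^\eta t\}$.
\end{defn}

This modification does not change $\D$. By Lemma \ref{lem:cell}(b), the outer
neighbors of the cells have $\rho>s'$, and in the new environment $\rho>s$ on all
of $B_n$. Lemma \ref{lem:comp} and \eqref{eq:free} give
\begin{equation}\label{eq:H0}
 H_0^{-1}\lesssim\bar G+1/s,\qquad i_0\lesssim(n^{2+\eta}t)^{d/2}\le A .
\end{equation}
In particular $i_0=0$ if $\tau\ge2+2\eta$.

Let $\omega_S(f)$ be the maximum of $|f|$ over the outer neighbors of $S$ plus
the oscillation of $f$ on $S$. Directly from the definitions,
\begin{equation}\label{eq:local}
 \bigl|\En(\chi_S,f)-\pi_S\ip{\chi_S}f\bigr|\le C\pi_S\,\omega_S(f),\qquad
 \bigl|\ip{b_S}f-|S|^{-1/2}\ip{\chi_S}f\bigr|\le\omega_S(f).
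\end{equation}
The first bound also holds for $\En_0$ and $\pi_S^0$. Moreover,
\begin{equation}\label{eq:omega}
 \sum_{S\in\Ce}\omega_S(f)^2\le n^{-c}\,\En(f)/t\le n^{-c}\,\En_0(f)/t .
\end{equation}
Indeed, inner edges have conductance greater than $s'$. If $U\subset B_n$ is the
set of all outer neighbors, then $\|\one_Uf\|^2\le\|\one_UG\one_U\|\,\En(f)$.
Lemma \ref{lem:comp} and the Schur test give
$\|\one_UG\one_U\|\lesssim|U|^{2/d}+1/s'$, and $|U|^{2/d}\le An$.

The next lemma is proved in the appendix.

\begin{lem}\label{lem:mv}
Let $y\in B_n$, $1\le r\le2n$ and $E\in\mathbb C$ with $|E|\le4n^\eta t$. If
$f\in\ell^2(B_n;\mathbb C)$ satisfies $H_0f=Ef$ on $B_r(y)\cap B_n$, then
$|f(y)|^2\le Ar^{-d}\sum_{x\in B_r(y)}|f(x)|^2$. In particular,
$\|\phi_i\|_\infty^2\le A/N$ for $i\le i_0$. Furthermore, $\mu_1\lesssim n^{-2}$.
\end{lem}

Put $R(E)=(H_0-E)^{-1}$, $\Delta(E)=\min\{t,\dist(E,\operatorname{spec}H_0)\}$
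and $I'=\{E\in I:\Delta(E)\ge tN^{-\theta'}\}$. For $E\in I'$ define a symmetric
matrix $M=M(E)$ on $\Ce$ by
\[
 M_{SS'}=\frac{\one\{S=S'\}}{u_S}-\ip{b_S}{R(E)b_{S'}},\qquad
 \text{and let}\quad\Sigma_S(E)=\sum_{S'\ne S}|M_{SS'}| .
\]

\begin{lem}\label{lem:res}
For $E\in I'$ and $S\in\Ce$,
\begin{gather}
 \Sigma_S(E)\le\frac{n^{-c}}t,\qquad
 \int_{I'}\sum_{S'\in\Ce}\Sigma_{S'}(E')\,dE'\le n^{-c},\label{eq:off}\\
 \Bigl\|R(E)b_S-\frac{|S|^{-1/2}}{\pi_S^0-E}\chi_S\Bigr\|\le\frac{n^{-c}}t,\qquad
 \Bigl|M_{SS}-\frac{\pi_S-E}{u_S(\pi_S^0-E)}\Bigr|\le\frac{n^{-c}}t.\label{eq:on}
\end{gather}
\end{lem}

\begin{proof}
Let $x,y\in B_n$ with $r=|x-y|/3\ge1$. Let $E$ be complex and outside the
spectrum, with $|E|\le4n^\eta t$. Apply Lemma \ref{lem:mv} at $x$ to $R(E)h$, for
all $h$ supported in $B_r(y)$. This gives
$\|\one_{B_r(y)}R(E)\delta_x\|\le Ar^{-d/2}\|R(E)\|$. A second application, at
$y$, gives
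\[
 |R(E)(x,y)|\le A|x-y|^{-d}\|R(E)\| .
\]
By \eqref{eq:H0}, some $E_0\in[2n^\eta t,3n^\eta t]$ has distance at least $t/A$
from the spectrum. The matrix
$R^\perp(E)=R(E)-\sum_{i\le i_0}\phi_i\phi_i^{\mathsf T}/(\mu_i-E)$ is analytic
for $|E|\le E_0$. On the circle $|E|=E_0$, its $(x,y)$ entry has modulus at most
$At^{-1}|x-y|^{-d}$. By the maximum principle this bound holds inside the circle.
Hence, for $E\in I'$ and $S\ne S'$,
\[
 |M_{SS'}|\le A\Bigl(\frac{\dist(S,S')^{-d}}t+\frac1{N\Delta(E)}\Bigr).
\]
With \eqref{eq:count} we get $t\Sigma_S\le AN^{\theta+\theta'-1}$ and
$\sum_S\Sigma_S\le AN^{2\theta-1}/\Delta$. Since $\int_{I'}dE/\Delta(E)\le A$,
this proves \eqref{eq:off}.

Next let $q=b_S-|S|^{-1/2}(\pi_S^0-E)^{-1}(H_0-E)\chi_S$. By \eqref{eq:local} and
\eqref{eq:omega}, $\ip qf^2\le n^{-c}\En_0(f)/t$ for all $f$, that is,
$\|H_0^{-1/2}q\|^2\le n^{-c}/t$. As $\|R^\perp(E)H_0^{1/2}\|\le t^{-1/2}$, we
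obtain $\|R^\perp(E)q\|\le n^{-c}/t$. For $i\le i_0$ we have
$|\ip q{\phi_i}|\le C\|\phi_i\|_\infty$, so these modes contribute at most
$AN^{\theta'-1/2}/t$ to $\|R(E)q\|$. This is the first bound in \eqref{eq:on}.
The second follows on taking the scalar product with $b_S$.
\end{proof}

\subsection{Eigenvectors in an energy window}

\begin{prop}\label{prop}
Let $\gamma>0$, let $\eta$ be small enough and let $\tau\ge\tau_*-\eta$. W.h.p.\
every $\psi_k$ with $\lambda_k\in I$ is of one of two types:
\begin{itemize}
\item[(L)] for some $S\in\Ce$ and a suitable sign,
$\|\psi_k\pm\chi_S\|\le Cn^{-\eta}$ and $|\lambda_k/\pi_S-1|\le n^{-\eta}$;
\item[(E)] $\|\psi_k-\phi\|\le n^{-\eta}$ for some $\phi$ with
$\|\phi\|_\infty\le AN^{-1/2}$.
\end{itemize}
Moreover, w.h.p.\ the following holds for the eigenvectors with $\lambda_k\in I$.
\begin{enumerate}
\item[(a)] If $\tau\ge2+2\eta$, they are all of type (L).
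\item[(b)] Every $S\in\Ce$ with all boundary conductances in $[t/2,t]$ occurs in
(L).
\item[(c)] If $\tau=\tau_*=2$, at least one of them is of type (E).
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: conditioning.}
Call $S$ \emph{active} if $v_S'\le2n^\eta t$ and $v_S>n^{-\eta}t/(4d)$. Let
$\Ce_1$ and $\Ce_0$ be the sets of active and inactive cells. An inactive cell
has $\pi_S>2n^\eta t$ or $\pi_S\le n^{-\eta}t/2$, so
\begin{equation}\label{eq:inact}
 |\pi_S-E|\ge\tfrac12\max\{\pi_S,E\}\qquad(S\in\Ce_0,\ E\in I).
\end{equation}
Condition on the set of $s$-weak edges, on the edges $e_S$, on $\Ce_1$, and on
all conductances other than $(v_S)_{S\in\Ce_1}$. Write $\Pr'$, $\E'$ for the
conditional law. The conditioning determines the event on which we work, as well
as $H_0$, $I'$ and the $\Sigma_S$. Under $\Pr'$ the active $v_S$ are independent,
and $v_S$ has the law $F$ conditioned on
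$(\max\{v_S',n^{-\eta}t/(4d)\},s]$. Because $\gamma>0$, this interval has mass at
least $F(s)/2$. By \eqref{eq:dens}, $v_S$ has density at most $A/t$. Hence
$1/u_S$ has density at most $At$.

For a symmetric matrix $H'$, a vector $b\ne0$ and a Borel function $\Phi\ge0$,
the spectral averaging formula \cite{SW} states that
$\int_{\mathbb R}\ip b{\Phi(H'+vbb^{\mathsf T})b}\,dv=\int_{\mathbb R}\Phi(E)\,dE$.
Thus, if $S$ is active and $\Phi\ge0$ does not depend on $v_S$,
\begin{equation}\label{eq:av}
 \E'\sum_k\ip{b_S}{\psi_k}^2\Phi(\lambda_k)\le\frac At\int\E'\Phi(E)\,dE .
\end{equation}

\emph{Step 2: elimination of the inactive cells.}
Let $\psi$ be an eigenvector of $H$ with eigenvalue $E$, and put
$a_S=u_S\ip{b_S}\psi$. Then
\begin{equation}\label{eq:BS}
 (H_0-E)\psi=\sum_Sa_Sb_S .
\end{equation}
Suppose that $E\in I'$. Then $\psi=\sum_Sa_SR(E)b_S$, so $a\ne0$ and $Ma=0$.
Write $M$ in blocks according to $\Ce_0$ and $\Ce_1$. By \eqref{eq:on} and
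\eqref{eq:inact}, $|M_{SS}|\ge1/(At)$ on $\Ce_0$. By \eqref{eq:off}, the block
$M_{00}$ is diagonally dominant, with $\|M_{00}^{-1}\|_{1\to1}\le At$. Hence
\begin{equation}\label{eq:schur}
 \|a|_{\Ce_0}\|_1\le n^{-c}\|a|_{\Ce_1}\|_1,\qquad Q\,a|_{\Ce_1}=0,\qquad
 Q:=M_{11}-M_{10}M_{00}^{-1}M_{01}.
\end{equation}
The symmetric matrix $Q-\diag(1/u_S)$ is deterministic under $\Pr'$, and
$\sum_{S'\ne S}|Q_{S'S}|\le2\Sigma_S$.

\emph{Step 3: fractional moments.}
Fix $E\in I'$ and let $\sigma=1-\eta$. The principal submatrices $Q_U$,
$U\subset\Ce_1$, are a.s.\ invertible. By the density bound there is
$\alpha\le At^\sigma$ such that $\E'|1/u_S-\zeta|^{-\sigma}\le\alpha$ for all
active $S$ and real $\zeta$. H\"older's inequality and \eqref{eq:off} give
\begin{equation}\label{eq:contr}
 \alpha\sum_{S'\ne S}|Q_{S'S}|^\sigma\le\alpha N^\eta(2\Sigma_S)^\sigma
 \le A(t\Sigma_S)^\sigma\le\tfrac12 .
\end{equation}
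We claim that $\E'\sum_{S'}|Q_U^{-1}(S',S)|^\sigma\le2\alpha$ for all $S\in U$.
Put
\[
 Y_{S,U}=-Q_{U\setminus\{S\}}^{-1}\,(Q_{S'S})_{S'\in U\setminus\{S\}} .
\]
The column of $Q_U^{-1}$ at $S$ equals $(1/u_S-\zeta)^{-1}(1,Y_{S,U})$, where
neither $\zeta$ nor $Y_{S,U}$ depends on $v_S$. If the claim holds for
$U\setminus\{S\}$, then
\begin{equation}\label{eq:Y}
 \E'\sum_{S'}|Y_{S,U}(S')|^\sigma\le2\alpha\sum_{S'\ne S}|Q_{S'S}|^\sigma\le1 .
\end{equation}
Integrating over $v_S$ first, we obtain the claim for $U$. It thus holds by
induction.

Let $X_S(E)=\|Y_{S,\Ce_1}\|_1$, with the value $\infty$ if the inverse does not
exist. By \eqref{eq:contr}, \eqref{eq:Y} and Markov's inequality,
\begin{equation}\label{eq:X}
 \Pr'[X_S(E)>n^{-\eta}]\le A(t\Sigma_S)^\sigma\le A(t\Sigma_S+N^{-1}).
\end{equation}

\emph{Step 4: the dichotomy.}
For active $S$, call $\psi_k$ an \emph{$S$-state} if $\lambda_k\in I'$ and
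$X_S(\lambda_k)\le n^{-\eta}$. By \eqref{eq:schur}, the coefficients of an
$S$-state obey
\begin{equation}\label{eq:l1}
 \sum_{S'\ne S}|a_{S'}|\le2n^{-\eta}|a_S| .
\end{equation}
Insert \eqref{eq:on} into $\psi_k=\sum_{S'}a_{S'}R(\lambda_k)b_{S'}$. As all
$\pi^0_{S'}-\lambda_k$ are of order $s$, we get
$\|\psi_k\pm\chi_S\|\le Cn^{-\eta}$. Then \eqref{eq:local} and \eqref{eq:omega}
give $|\lambda_k/\pi_S-1|\le n^{-c}$. So $S$-states are of type (L). Let
\[
 W=\sum_{S\in\Ce_1}\ \sum_{k:\,\lambda_k\in I}\ip{b_S}{\psi_k}^2\,
 \one\{\psi_k\text{ is not an $S$-state}\}.
\]
The set $I\setminus I'$ has length at most $AtN^{-\theta'}$. So \eqref{eq:av},
\eqref{eq:X}, \eqref{eq:count} and \eqref{eq:off} yield
\[
 \E'W\le AN^{\theta-\theta'}+A\int_{I'}\sum_S\Sigma_S(E)\,dE+AN^{\theta-1}
 \le n^{-c}.
\]
Therefore w.h.p.\ $W\le n^{-c}$, with a smaller $c$.

Suppose now that $\lambda_k\in I$ and that $\psi_k$ is not an $S$-state for any
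$S$. Then $\sum_{S\in\Ce_1}\ip{b_S}{\psi_k}^2\le W$. For $S\in\Ce_0$,
\eqref{eq:local} and \eqref{eq:inact} give
$|\ip{b_S}{\psi_k}|\le C\omega_S(\psi_k)$. The $b_S$ have disjoint supports, so
\eqref{eq:omega} and \eqref{eq:BS} imply $\|(H_0-\lambda_k)\psi_k\|\le n^{-c}t$.
Hence $\psi_k$ is within $n^{-c}$ of its projection onto
$\phi_1,\dots,\phi_{i_0}$. By \eqref{eq:H0} and Lemma \ref{lem:mv}, it is of
type (E). This case cannot occur when $i_0=0$, which proves (a).

\emph{Step 5: proof of (b).}
Such a cell is active, and $\pi_S$ is of order $t$. Let $f_-$ and $f_+$ be the
spectral projections of $\chi_S$, for $H$, below and above $I$. Then
$\|f_+\|^2\le\pi_S/(n^\eta t)\to0$. By \eqref{eq:local},
$\pi_S\|f_-\|^2\le\En(f_-)+C\pi_S\omega_S(f_-)$. Since $\En(f_-)\le n^{-\eta}t$,
\eqref{eq:omega} gives $\|f_-\|\to0$. As $\ip{b_S}{\chi_S}\ge2^{-1/2}$, it
follows that $\sum_{\lambda_k\in I}\ip{b_S}{\psi_k}^2\ge1/4>W$. So an $S$-state
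exists.

\emph{Step 6: proof of (c).}
By \eqref{eq:H0} and Lemma \ref{lem:mv}, $\mu_1=tn^{o(1)}$. Thus $\mu_1$ has
distance at least $t/A$ from $\mathbb R\setminus I$, and
$\|\phi_1\|_\infty^2\le A/N$. From
$(H-\mu_1)\phi_1=-\sum_Su_S\ip{b_S}{\phi_1}b_S$ we get
\[
 \sum_{k:\,\lambda_k\notin I}\ip{\phi_1}{\psi_k}^2\le AN^{\theta-1}.
\]
For an $S$-state $\psi_k$, \eqref{eq:BS} and \eqref{eq:l1} give
$|(\mu_1-\lambda_k)\ip{\phi_1}{\psi_k}|\le AtN^{-1/2}|\ip{b_S}{\psi_k}|$. By
\eqref{eq:av}, the sum of $\ip{\phi_1}{\psi_k}^2$ over all $S$ and all $S$-states
has conditional expectation at most
\[
 \frac{At}N\,|\Ce|\int_{I'}\frac{dE}{(E-\mu_1)^2}\le AN^{\theta+\theta'-1}.
\]
But $\sum_k\ip{\phi_1}{\psi_k}^2=1$. Hence w.h.p.\ some $\psi_k$ with
$\lambda_k\in I$ is not an $S$-state for any $S$. By Step 4 it is of type (E).
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

\paragraph{Part (i).}
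Use \eqref{eq:level} with $\kappa=\tor-\eps/2$, and take $T,D,\Lambda$ from Lemma
\ref{lem:sand}. All four quantities in \eqref{eq:table} are negligible. We claim
that $K^2sn^2p=K^3sn^2/N$ is negligible as well. If $\kappa\le1/3$, it is at most
$n^2s$. If $d\ge4$, then $n^2p\le1$. There remains the case $d=3$,
$1/3<\kappa<2/5$. Then $\tor>1/3$ forces $5\gamma<2/3$, so
$K(Ks)^{2/3}\le KF(Ks)^5\le1$. Thus $K^{5/2}s\le1$ and
$K^3sn^2/N\le K^{1/2}/n\le Cn^{-2/5}$.

Next we show that, for small $\delta>0$, w.h.p.
\begin{equation}\label{eq:sep}
 D_z\ge n^\delta\Lambda_z\quad\text{and}\quad|D_z-D_y|\ge n^\delta\Lambda_z
 \qquad\text{for all distinct }z,y\in T.
\end{equation}
Only pairs with $|z-y|>5L$ need to be considered. Condition on the edges of
$B_{2L}(z)$, with $z$ a trap. Failure of the second inequality implies
$|1-\pi_z/\pi_y|\le2dn^\delta s\Lambda_z$. By \eqref{eq:anti}, this happens for
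some $y$ with probability at most $\min\{1,CKn^\delta s\Lambda_z\}$. The last
bound equals one if the first inequality fails. Since $m_z$ is independent of the
edges at $z$, \eqref{eq:m} bounds the total failure probability by
\[
 n^{\delta+o(1)}K\bigl(Ks+F(Ks)^{2d-1}+N^{-1}+Ksn^2p\bigr).
\]
This is negligible for small $\delta$, which proves \eqref{eq:sep}.

The expected number of $(n^{-2\delta}s/2d)$-traps in $B_n$ is at least
$cKn^{-4d\delta}$. For small $\delta$, Chernoff's bound therefore gives
$\pi_{k,B_n}\le n^{-2\delta}s$ for all $k\le N^{\tor-\eps}$. For such $k$ let
$z=z_{(k,n)}$. Then $z\in T$, $D_z$ is the $k$th largest entry of $D$, and
\[
 |D_z-D_x|\ge n^\delta\max\{\Lambda_z,\Lambda_x\}\qquad
 \text{for all }x\in B_n\setminus\{z\}.
\]
So $D_z+\Lambda_z$ is the $k$th largest entry of $D+\Lambda$. As
$D\le G\le D+\Lambda$, the min-max principle gives
\[
 D_z\le1/\lambda_k\le D_z+\Lambda_z\le(1+n^{-\delta})D_z .
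\]
This is the eigenvalue bound. Lemma \ref{lem:vec} with $M=n^\delta-1$ gives the
eigenvector bound.

For the almost sure statement, let $\bar n$ be the least power of two with
$\bar n\ge n$, and take $L,s,p,\ell$ at $\bar n$. The events in Lemma
\ref{lem:geo}, in the proof of Lemma \ref{lem:sand} and in \eqref{eq:sep} are
conditions on the conductances alone. When they hold for $\bar n$, the argument
above applies to $B_n$. Their failure probabilities are summable along the powers
of two, and the Chernoff bound for $\pi_{k,B_n}$ is summable over all $n$. The
Borel--Cantelli lemma completes the proof.

\medskip
Below we use part (iv), whose proof in Section \ref{sec:ev} relies on no other
part than (i). Together with \eqref{eq:quant}, it shows for $\gamma>0$ and
$\kappa\in(0,1)$ that almost surely
\begin{equation}\label{eq:index}
 \lambda_{\lfloor N^\kappa\rfloor}=n^{-(1-\kappa)/(2\gamma)+o(1)} .
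\end{equation}

\paragraph{Part (ii).}
Part (i) covers the case $\gamma=0$, and in all cases the indices
$k\le N^{\tor/2}$. By \eqref{eq:index}, the remaining eigenvalues lie in
$[n^{-1/(2\gamma)},n^{-\tau_*-\eps}]$. Take $\eta\le\eps/4$ small and cover this
interval by finitely many windows $I$ with $\tau\ge\tau_*+\eps$. For each of them
$s\le n^{-\tau_*-\eta}$, so w.h.p.\ $\Ce$ contains no two-site cell. Now apply
Proposition \ref{prop}(a).

\paragraph{Part (iii)(a).}
By Remark \ref{rem:exp}, $d\ge3$ and $\gamma>0$. We look for two traps with
nearly equal values of $\pi$. The one with the larger value is to have a poorly
connected neighbor, which lowers its eigenvalue enough to reverse the order.

Use \eqref{eq:level} with $\tor<\kappa<\min\{\tl,\tor+\eps\}$, where $\kappa$ is
so close to $\tor$ that $Ks$ is negligible. The quantities $Ksn^2p=(K^2/N)n^2s$
and $KF(s)^{2d-1}$ are negligible too. For small $\eta>0$ there is a level $a$
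such that
\begin{equation}\label{eq:a}
 n^{20\eta}Ks\le a\le\frac{n^{-20\eta}}{\max\{1,n^2p\}},\qquad
 \frac{K^2s}a\,F(a)^{2d-1}\ge n^{c},
\end{equation}
with $c$ independent of $\eta$. Indeed, if $\tor=1/(1+4d\gamma)$, then
$2d\gamma>1$ and we may assume $\kappa<1/3$. Then $n^2p\le1$, and $a=n^{-20\eta}$
works by \eqref{eq:table}. Otherwise $\tor$ is the last number in
\eqref{eq:table}, and $a=n^{20\eta}Ks$ works.

Put $t=n^{-3\eta}s$ and $h=n^{-\eta}/a$. Consider $z,y\in5\Z^d\cap B_{n-2}$ with
$z_1\le-n/2$ and $y_1\ge n/2$. Call $(z,y)$ a \emph{candidate} if all
conductances at $z$ and $y$ lie in $[t/2,t]$, the other $2d-1$ edges at $z+e_1$
are $a$-weak, and $0<D_y-D_z\le h$.

Given the first two conditions, $D_y$ and $D_z$ are i.i.d.\ in an interval of
length $1/(2dt)$. Divide it into at most $C/(ht)$ pieces of length at most $h$.
By Cauchy--Schwarz and symmetry, the third condition has conditional probability
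at least $cht$. Since $F(t)-F(t/2)\ge cF(t)\ge cn^{-3\eta}F(s)$, the number $X$
of candidates satisfies
\[
 \E X\ge n^{-C\eta}K^2sa^{-1}F(a)^{2d-1}\ge n^{c/2}.
\]
By \eqref{eq:dens}, the conditional densities of $D_y$ and $D_z$ are at most
$Ct$. Given a candidate, the expected number of others that share a site with it
is thus at most $CKht\le C$. Disjoint pairs are independent, so
$\operatorname{Var}X\le C\,\E X$. Hence $X\ge\E X/2$ w.h.p.

Call a candidate \emph{good} if $m_y\ge n^{-\eta}$, $m_z\ge n^{-\eta}a$, and
every $x\in T$ at distance greater than $5L$ from $\{z,y\}$ satisfies
$|D_x-D_z|\ge n^{2\eta}\Lambda_x+n^{4\eta}/a$. Given that $(z,y)$ is a candidate,
the first two conditions fail with probabilities $\lesssim F(n^{-\eta})^{2d-1}$
and $\lesssim(F(n^{-\eta}a)/F(a))^{2d-1}$. By Lemma \ref{lem:prob}, the third
fails with probability at most
\[
 n^{3\eta}K\bigl(s+F(s)^{2d-1}+N^{-1}+sn^2p\bigr)+Cn^{4\eta}Ks/a .
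\]
All these bounds are negligible for small $\eta$. By Markov's inequality, w.h.p.\
a good candidate $(z,y)$ exists.

On the event of Lemma \ref{lem:sand}, \eqref{eq:a} gives
$\Lambda_y\le n^{-18\eta}/a$, $\Lambda_z\le n^{2\eta}/a$ and
\begin{equation}\label{eq:iso}
 |D_x-D_z|\ge n^{2\eta}\max\{\Lambda_x,\Lambda_z\}\qquad
 (x\in B_n\setminus\{z,y\}).
\end{equation}
The entries of $G$ are nonnegative and $G(x,x)\ge1/\pi_x$. So \eqref{eq:DV} gives
\[
 \Lambda_z\ge V(z,z)\ge(4d)^{-2}G(z+e_1,z+e_1)\ge c/a .
\]
Hence $y=z_{(k,n)}$ and $z=z_{(k+1,n)}$ for some $k\le|T|$, and w.h.p.\
$|T|\le2K\le N^{\tor+\eps}$. The $k$th largest entry of $D+\Lambda$ is
$D_z+\Lambda_z$, so $1/\lambda_k\le D_z+\Lambda_z$.

For a lower bound let $f=f'+\beta\delta_z$, with $f'$ supported on
$z_{(1,n)},\dots,z_{(k-1,n)}$. Then
$\ip f{Vf}\ge\frac12\beta^2V(z,z)-\ip{f'}{\Lambda f'}$. With \eqref{eq:iso}, the
min-max principle gives $1/\lambda_k\ge D_z+\frac12V(z,z)$. Therefore
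\[
 (1/\lambda_k-D_y)^2\ge c/a^2\ge cn^{16\eta}\Lambda_y\Lambda_z .
\]
Lemma \ref{lem:vec} now applies at $z$ with $M=n^\eta$, and gives
$\psi_k(z_{(k+1,n)})^2\ge1-n^{-2\eta}$.

\paragraph{Parts (iii)(c) and (iii)(d).}
Take $\eta$ small compared with $\eps$. By \eqref{eq:index}, eigenvalues up to
$n^{-\tau_*+2\eta}$ have index at most $N^{\tl+\eps}$.

If $0<\gamma\le\gamma_*$, choose $\tau=\tau_*-\eta$. Then
$N(F(t)-F(t/2))^{4d-2}=n^{(4d-2)\gamma\eta+o(1)}$. The box contains $cN$ pairs of
neighbors with disjoint edge boundaries. So w.h.p.\ one of them has all boundary
conductances in $[t/2,t]$, and Proposition \ref{prop}(b) applies.

If $\gamma\ge\gamma_*$, then $\tau_*=2$ and Proposition \ref{prop}(c) applies.

\paragraph{Part (iii)(b).}
For $\gamma>0$ this follows from (c) and (d), so let $\gamma=0$. Use
\eqref{eq:level} with $\kappa\in(\tl,\tl+\eps)$ so close to $\tl$ that
$NF(s)^{4d-1}$ is negligible. Put $E=2ds$ and $s'=N^{10}s$, so that
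$F(s')=n^{o(1)}F(s)$. W.h.p.\ the level $s'$ is sparse, $B_n$ contains a two-site
$s$-cell $S$, and the number $m$ of sites with $\pi_z\le E$ is at most $CK$. By
\eqref{eq:anti}, w.h.p.\ no $s'$-trap in $B_n$ has $|1-E/\pi_z|\le N^{-3}$. Those
$m$ sites and $S$ are far apart, so their indicator functions show that
$\lambda_{m+1}\le E$.

Suppose that $k\le m+1$ and $\psi_k(z)^2>\frac12+\eps$. Then
$|\psi_k(x)|\le(1-\eps)|\psi_k(z)|$ for $x\sim z$, and the eigenvalue equation at
$z$ gives $\eps\pi_z\le\lambda_k$. Thus $z$ is an $s'$-trap. Lemmas
\ref{lem:comp} and \ref{lem:cell}(b) give $\psi_k(x)^2\lesssim E/s'$ for
$x\sim z$. The eigenvalue equation now yields $|1-\lambda_k/\pi_z|\le N^{-3}$,
which forces $\pi_z\le E$. By Bessel's inequality, different $k$ require
different sites $z$. Hence some $k\le m+1\le N^{\tl+\eps}$ has no such site.
\qed

\section{Asymptotics of the eigenvalues}\label{sec:ev}

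We prove part (iv). The distribution function $F_\pi$ of $\pi_0$ is continuous,
and it varies regularly at zero with index $2d\gamma>0$ \cite[Lemma 5.8]{F1}. Fix
$\eps'>0$. By Chernoff's bound and a union bound over $k$, almost surely
$NF_\pi(\pi_{k,B_n})/k\to1$ uniformly for $N^{\eps'}\le k\le N^{1-\eps'}$.
Uniformly in this range it follows that
\begin{equation}\label{eq:quant}
 \pi_{k,B_n}=(k/N)^{1/(2d\gamma)}n^{o(1)},\qquad
 \pi_{k',B_n}/\pi_{k,B_n}\to1\quad\text{if }k'/k\to1 .
\end{equation}

Use \eqref{eq:level} with $\tor/2\le\kappa\le1-\eps/2$. Apply \eqref{eq:DV} to
the set $T$ of those $s$-traps in $B_n$ that have no neighboring $s$-trap. Let
$Z$ be the set of $x\in B_n$ for which $B_{2L}(x)$ contains at least $4d-2$
$s$-weak edges. It contains all traps in $B_n\setminus T$. By Lemma
\ref{lem:cell}(a), $\rho>s$ on $B_n\setminus(T\cup Z)$.

Let $r$ be $|Z|$ plus the number of eigenvalues of $\bar G$ above $1/s$. We have
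$\E|Z|\lesssim KF(s)^{2d-2}$ and $Ns^{d/2}=Ks^{d/2-2d\gamma+o(1)}$. Since
$\gamma<1/4$, \eqref{eq:free} and Markov's inequality give $r\le Kn^{-c}$ w.h.p.
Here $c$ does not depend on $\kappa$, and we may take $c<\eps/2$.

By Lemma \ref{lem:comp},
$V\lesssim P^{\mathsf T}(\bar G+\diag(\one_{T^c}/\rho))P$. So $V$ has at most $r$
eigenvalues above $(\log n)^C/s$. Let $Kn^{-c/2}\le k\le Kn^{-c/4}$. Then
$r=o(k)$, and $\pi_{k+r,B_n}/s$ is negligible by \eqref{eq:quant}. Weyl's
inequalities for $G=D+V$ give
\[
 \frac1{\pi_{k+r,B_n}}\le\frac1{\lambda_k}\le
 \frac1{\pi_{k-r,B_n}}+\frac{(\log n)^C}s .
\]
By \eqref{eq:quant}, $\lambda_k/\pi_{k,B_n}\to1$ uniformly in these $k$. Finitely
many values of $\kappa$ cover $N^{\tor/2}\le k\le N^{1-\eps}$, and part (i)
covers the smaller indices. As in part (i), the statement becomes almost sure on
taking $s$, $L$ and $Z$ at the next power of two. \qed

\appendix
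\section{Appendix}

We prove Lemma \ref{lem:mv}. Here $w$ denotes the conductances of $H_0$, and
multiplicative constants may depend on $\eta$.

\emph{Cutoff functions.}
Let $\zeta_0\colon\Z^d\to[0,1]$ be supported in $B_{3n}$, with Lipschitz constant
$C/r$. On each cluster of edges with $w>1/\xi$, replace $\zeta_0$ by its value at
one site of the cluster. By Lemma \ref{lem:geo}, this moves the sets
$\{\zeta_0=0\}$ and $\{\zeta_0=1\}$ by at most $L$. The new function $\zeta$
satisfies
\begin{equation}\label{eq:cut}
 w_{xx'}(\zeta(x)-\zeta(x'))^2\lesssim r^{-2}\qquad(x\sim x').
\end{equation}
Taking $r=n$, $\zeta_0=1$ on $B_{n/4}$ and $\zeta_0=0$ outside $B_{n/2}$ gives a
test function which shows that $\mu_1\lesssim n^{-2}$.

\emph{Holes.}
For the mean value inequality we may assume $r\ge n^\eta$. Let $u=|f|$. Then
$H_0u\le|E|u$ on $B_r(y)\cap B_n$. By convexity, $H_0u^q\le q|E|u^q$ there for
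all $q\ge1$.

Let $\mathscr H\subset B_r(y)$ be a hole. Let $m_1$ be the maximum of $u$ on
$\mathscr H$, and $m_0$ its maximum on the outer boundary of $\mathscr H$, which
lies in $\D$. We claim that $m_1\le2m_0$. Suppose $m_1>m_0$ and put
$v=(u-m_0)_+\one_{\mathscr H}$. Then
$\En_0(v)\le\En_0(u,v)\le|E|\,|\mathscr H|\,m_1^2$. Since $\rho>s$ on $B_n$,
Lemma \ref{lem:comp} gives
$(m_1-m_0)^2\lesssim\En_0(v)/s\lesssim n^{-2\eta}m_1^2$. The claim follows.

\emph{Iteration.}
Let $\beta=d/(d-1)$ and fix $J$ with $\beta^{-J}\le\eta$. For $0\le j\le J$ let
$U_j=B_{r(1-j/2J)}(y)$. For $j<J$ take $q=\beta^j$ and a cutoff $\zeta$ as in
\eqref{eq:cut} that is supported in $U_j$ and equals one within distance $2L$ of
$U_{j+1}$. As $|E|\le Ar^{-2}$,
\[
 \En_0(\zeta u^q)=\ip{\zeta^2u^q}{H_0u^q}
 +\sum_{\{x,x'\}}w_{xx'}u(x)^qu(x')^q(\zeta(x)-\zeta(x'))^2
 \le\frac A{r^2}\sum_{U_j}u^{2q},
\]
where we keep the support of $\zeta$ away from the boundary of $U_j$.

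If $g$ is supported in a box of radius $2r$, the $\ell^1$-Sobolev inequality for
$g^2$ and the Poincar\'e inequality give
$\|g\|_{2\beta}^2\le C\|g\|\,\bar\En(g)^{1/2}\le Cr\bar\En(g)$. Apply this to
$g=\overline{\zeta u^q}$ and use Lemma \ref{lem:comp}. This bounds the sum of
$u^{2q\beta}$ over the sites of $\D$ within distance $2L$ of $U_{j+1}$. The claim
above extends the bound to the holes, at the cost of a power of $L$. We obtain
\[
 \|u\|^2_{\ell^{2\beta^{j+1}}(U_{j+1})}
 \le(A/r)^{\beta^{-j}}\,\|u\|^2_{\ell^{2\beta^j}(U_j)} .
\]
Since $\sum_{j<J}\beta^{-j}=d(1-\beta^{-J})$, it follows that
$u(y)^2\le A^dr^{-d+d\eta}\sum_{B_r(y)}u^2$. This is the asserted inequality.
\qed

\begin{thebibliography}{99}
\small
\bibitem{AM} M.~Aizenman and S.~Molchanov. Localization at large disorder and at
extreme energies: an elementary derivation. \emph{Comm. Math. Phys.} 157 (1993).
\bibitem{ADK} J.~Alt, R.~Ducatez and A.~Knowles. Localized phase for the
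Erd\H{o}s--R\'enyi graph. arXiv:2305.16294.
\bibitem{ADS} S.~Andres, J.-D.~Deuschel and M.~Slowik. Harnack inequalities on
weighted graphs and some applications to the random conductance model.
\emph{Probab. Theory Related Fields} 164 (2016).
\bibitem{AP} P.~Antal and A.~Pisztora. On the chemical distance for supercritical
Bernoulli percolation. \emph{Ann. Probab.} 24 (1996).
\bibitem{Ast} A.~Astrauskas. From extreme values of i.i.d.\ random fields to
extreme eigenvalues of finite-volume Anderson Hamiltonian. \emph{Probab. Surv.}
13 (2016).
\bibitem{BGT} N.~H.~Bingham, C.~M.~Goldie and J.~L.~Teugels. \emph{Regular
Variation}. Cambridge University Press, 1987.
\bibitem{BK} M.~Biskup and W.~K\"onig. Eigenvalue order statistics for random
Schr\"odinger operators with doubly-exponential tails. \emph{Comm. Math. Phys.}
341 (2016).
\bibitem{BP} M.~Biskup and T.~M.~Prescott. Functional CLT for random walk among
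bounded random conductances. \emph{Electron. J. Probab.} 12 (2007).
\bibitem{BKM} O.~Boukhadra, T.~Kumagai and P.~Mathieu. Harnack inequalities and
local central limit theorem for the polynomial lower tail random conductance
model. \emph{J. Math. Soc. Japan} 67 (2015).
\bibitem{BdK} T.~Buc-d'Alch\'e and A.~Knowles. Semilocalization for inhomogeneous
random graphs. arXiv:2604.11682.
\bibitem{F1} F.~Flegel. Localization of the principal Dirichlet eigenvector in
the heavy-tailed random conductance model. \emph{Electron. J. Probab.} 23 (2018);
arXiv:1608.02415.
\bibitem{F2} F.~Flegel. Eigenvector localization in the heavy-tailed random
conductance model. arXiv:1801.05684.
\bibitem{FHS} F.~Flegel, M.~Heida and M.~Slowik. Homogenization theory for the
random conductance model with degenerate ergodic weights and unbounded-range
jumps. arXiv:1702.02860.
\bibitem{FM} L.~R.~G.~Fontes and P.~Mathieu. On symmetric random walks with
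random conductances on $\Z^d$. \emph{Probab. Theory Related Fields} 134 (2006).
\bibitem{SW} B.~Simon and T.~Wolff. Singular continuous spectrum under rank one
perturbations and localization for random Hamiltonians. \emph{Comm. Pure Appl.
Math.} 39 (1986).
\end{thebibliography}

\end{document}
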